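# Between Power Laws and Exponentials: Queue Tails of Max-Weight Dynamics under Power-Law Traffic

Claude

*Autonomous unpublished manuscript*

**Abstract.** Call a queue *bursty* if its arrivals may have a power-law tail, and *light* if they have an exponential moment. We consider stable single-hop Max-Weight networks with independent, nondegenerate, i.i.d. arrival streams of both kinds. A light queue is known to acquire a power-law tail in some of these networks and to keep an exponential tail in others. We ask what lies in between.

We give a four-queue network with one regularly varying input in which, depending on one arrival rate, a light queue has the lognormal tail $\exp(-(c+o(1))\log^2x)$, with explicit $c$, or the tail $\exp(-\Theta(\sqrt{x\log x}))$. We then prove a gap theorem. Suppose that the rates and service vectors are rational, and that the bursty inputs have finite variance and obey a local power-law lower bound. Then the tail of every light queue is either polynomial or at most lognormal, and jumping fluid models decide which, even at critical rates. Finite variance cannot be dropped. In a five-queue network, heavier inputs turn a polynomial tail into a stretched exponential one, and tails inside the gap occur.

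## 1. Introduction

Call a queue *bursty* if its arrivals may have a power-law tail, and *light* if they have an exponential moment. Under Max-Weight scheduling, a few large arrivals at bursty queues can deprive a light queue of service and give it a power-law tail [9, 10]. In other networks, a Lyapunov function shows that the light queue keeps an exponential tail [11].

Sharifnassab and Tsitsiklis [13] explained the first effect through *jumping fluid* trajectories. These are fluid paths with finitely many jumps, whose arrival rates may deviate by $\epsilon$ from the nominal ones. In [13], the tail exponents fix a budget of jumps, and $\epsilon$ is then taken small. The perturbation is there to exclude critical rates, at which fluid models are inconclusive.

The two parameters can also be traded against each other. Let $N(\epsilon)$ be the number of jumps needed to make a given light queue positive when perturbations of size $\epsilon$ are allowed. Random fluctuations supply a perturbation that shrinks as the scale grows. If $N(\epsilon)$ is finite but unbounded, higher levels should therefore require more and more jumps. This leads to our question: *which tails can a light queue have between the power laws and the exponentials, and how close to a power law can they be?*

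### 1.1. Our contributions

We first show that intermediate tails exist (Theorem 3.1). In a four-queue network with one regularly varying input, of any tail index above one, increasing a single arrival rate changes the tail of a light queue from lognormal, to $\exp(-\Theta(\sqrt{x\log x}))$, to at most exponential.

Our main result (Theorem 5.1) concerns general networks at a fixed arrival rate in the interior of the capacity region.

- If $N(\epsilon)$ is unbounded, the light queue has all moments. For rational data, its tail is at most $\exp(-c\log^2x)$. The example shows that this order is best possible.
- If $N(\epsilon)$ is bounded, and the bursty inputs have finite variance and a local power-law lower bound, the tail is polynomial.

When both sets of assumptions are in force, no tail lies strictly between polynomial and lognormal. Unlike [13], we take no worst case over rates or distributions. On the other hand, our criterion concerns finiteness of all moments, and not of the first one.

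Finally, we show that finite variance is essential (Theorem 6.1). There is a network in which a light queue has a polynomial tail under Pareto inputs of index above two, and a stretched exponential tail under Pareto inputs of index between one and two.

### 1.2. Related works on multiple jumps and critical rates

The closest work is [13]. We borrow its reachable sets, its argument that they attract the dynamics, and its device of a jump threshold that grows into the past. We need versions in which the number of jumps grows, and $\epsilon$ shrinks, with the level.

Overflows caused by a fixed number of big jumps appear in [4, 6, 18]. At critical rates, one big jump can combine with diffusive fluctuations, as in hybrid fluid models [17] and the half-loaded two-server queue [1]. In these works, power-law inputs lead to power-law outputs. We are not aware of earlier lognormal or stretched exponential tails for Max-Weight with power-law inputs, or of an earlier gap theorem.

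### 1.3. Outline

Section 2 gives the model and Section 3 the four-queue example. Section 4 reviews jumping fluid models. Section 5 states the main result, and Section 6 treats infinite variance. Sections 7–9 contain the proofs, with the lemmas proved in Appendices A and B. Section 10 lists open problems.

### 1.4. Notation

We write $\|\cdot\|$ for the Euclidean norm, $d(\cdot,\cdot)$ for the associated distance, and $e_j$ for the $j$th unit vector. Time derivatives are right derivatives. The positive constants $c,C$ may depend on the network and the arrival distributions, and may change from line to line. Tail bounds are asserted for all sufficiently large $x$.

## 2. The model

### 2.1. The network and its scheduler

There are $\ell$ queues and a finite set $\mathcal M\subset\mathbb R_+^\ell$ of service vectors, closed under replacing entries by zero. Starting from $Q(0)=0$,
$$Q(t+1)=[Q(t)-\mu(t)]^++A(t),\qquad \mu(t)\in\operatorname*{argmax}_{\nu\in\mathcal M}\nu^TQ(t).$$
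Ties are broken by an arbitrary function of the past. For $q\in\mathbb R_+^\ell$, let $\overline{\mathcal M}(q)$ be the convex hull of the maximizers of $\nu^Tq$ over $\mathcal M$.

### 2.2. Bursty and light arrivals

Fix a set $H$ of bursty queues and a queue of interest $m\notin H$. The following assumptions hold throughout.

- The variables $A_j(t)\ge0$ are independent, identically distributed in $t$, and not deterministic.
- The rate $\lambda=\mathbb E A(t)$ lies in the interior of $\operatorname{conv}\mathcal M$.
- For some $\gamma_0\in(0,1]$, we have $\mathbb E A_j^{1+\gamma_0}<\infty$ for $j\in H$. The other arrivals have a finite exponential moment.

Some lower bounds also require a constant $\kappa$ such that
$$\mathbb P(y\le A_j\le y+\kappa)\ge (y+2)^{-\kappa},\qquad y\ge0,\ j\in H. \tag{L}$$
Continuous and discrete Pareto distributions satisfy (L). A bursty queue may have finite variance, so it need not be heavy-tailed in the terminology of [13].

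### 2.3. The tail of a queue

Define
$$p^+(x)=\sup_t\mathbb P(Q_m(t)>x),\qquad p^-(x)=\liminf_{T\to\infty}\frac1T\sum_{t<T}\mathbb P(Q_m(t)>x).$$
A statement about $p(x)$ is meant to hold for both. It therefore applies to the steady-state tail whenever $Q(t)$ converges in distribution.

## 3. An example with intermediate tails

Consider four queues, with $H=\{1\}$ and $m=4$. The service vectors are
$$(4,3,1,2)+\sigma_1(1,-3,0,0)+\sigma_2(-1,1,1,0)+\sigma_3(-1,0,2,-2),\qquad \sigma_i\in\{0,1\},$$
together with those obtained by zeroing entries. Max-Weight zeroes a positive entry only at an empty queue, where this has no effect. Apart from ties, it chooses
$$\sigma_1=1\iff Q_1>3Q_2,\qquad \sigma_2=1\iff Q_1<Q_2+Q_3,\qquad \sigma_3=1\iff 2Q_3>Q_1+2Q_4. \tag{3.1}$$
Let $\lambda=(1,\rho,1,1)$ with $2<\rho<4$. This rate is strictly dominated by the service vector $(3,4,2,2)$.

**Theorem 3.1.** *Suppose that $\mathbb P(A_1>y)$ is regularly varying with index $-(1+\gamma)$, for some $\gamma>0$.*

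*(a) If $2<\rho<3$, then*
$$p(x)=\exp\Big(-\Big(\frac{3\gamma}{2\log b}+o(1)\Big)\log^2x\Big),\qquad b=\frac{\rho}{3\rho-6}.$$

*(b) If $\rho=3$, then $p(x)=\exp(-\Theta(\sqrt{x\log x}))$.*

*(c) If $3<\rho<4$, then $p(x)\le e^{-cx}$.*

The proof is in Section 9. Informally, queue 4 grows only when $Q_3$ is comparable to $Q_1$ and $Q_2$. Queue 3 has zero drift while $\sigma_2=\sigma_3=0$, and negative drift otherwise. It can thus grow only by fluctuations, and only while jumps keep $Q_1$ above $Q_2$.

**Case 1** ($2<\rho<3$). Queue 3 needs about $x^2$ slots to reach level $x$. During this time $Q_2$ descends from order $x^2$ to order $x$. Raising $Q_1$ above $3Q_2$ pushes $Q_2$ back up, so one jump sustains the descent only by a factor $b$. A jump at scale $y$ has probability about $y^{-\gamma}$. The product over $\log x/\log b$ scales is lognormal.

**Case 2** ($\rho=3$). Now $Q_2$ does not descend, so it must remain of order $x$. Sustaining $Q_1$ for $n$ slots takes order $n/x$ jumps. The total exponent, $x^2/n+(n/x)\log x$, has a minimum of order $\sqrt{x\log x}$.

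**Case 3** ($3<\rho<4$). Here $Q_2$ grows linearly and outruns the fluctuations of $Q_3$. More traffic at queue 2 thus protects queue 4.

## 4. Jumping fluid models

### 4.1. Fluid trajectories

A fluid trajectory with rate $\lambda'\ge0$ is a nonnegative continuous solution of $\dot q\in\lambda'-\overline{\mathcal M}(q)$. We use three known facts.

**(F1)** Each initial point determines a unique fluid trajectory, which depends continuously on that point. Its derivative is right-continuous and equals $v_{\lambda'}(q(t))$, the minimum-norm element of $\lambda'-\overline{\mathcal M}(q(t))$. See [3, Theorem 3.1] and [13, 14].

**(F2)** We have $\|v_{\lambda'}(q)-v_\lambda(q)\|\le\|\lambda'-\lambda\|$ [13, Section 9.2].

**(F3)** For every sample path and every fluid trajectory $q$ with rate $\lambda$,
$$\|Q(t_0+t)-q(t)\|\le\|Q(t_0)-q(0)\|+C\Big(1+\max_{k<t}\Big\|\sum_{s=0}^k(A(t_0+s)-\lambda)\Big\|\Big).$$
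See [15] and [13, Section 7.2]. By the law of large numbers, the last term is $o(y)$ in probability when $t=O(y)$.

### 4.2. Counting the jumps

Following [13], an *$\epsilon$-JF trajectory* starts at zero and consists of finitely many fluid pieces and jumps. Each piece has a nonnegative rate within distance $\epsilon$ of $\lambda$. Each jump increases one coordinate in $H$.

**Definition 4.1.** Let $N(\epsilon)$ be the least number of jumps of an $\epsilon$-JF trajectory on which $q_m$ becomes positive, with $N(\epsilon)=\infty$ if there is none. Let $N(0+)=\lim_{\epsilon\downarrow0}N(\epsilon)$.

The limit exists by monotonicity. By [13, Theorem 5.1], $N(0+)=\infty$ exactly when queue $m$ is robustly delay stable for all positive tail exponents at the bursty queues.

## 5. Main result

**Theorem 5.1.** *Consider a network as in Section 2.*

*(a) For some $c>0$,*
$$p(x)\le x^{-cN(x^{-c})}+\exp(-x^c).$$
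*In particular, if $N(0+)=\infty$, then $\sup_t\mathbb E Q_m(t)^k<\infty$ for every $k$.*

*(b) If $N(0+)=\infty$, and $\mathcal M$ and $\lambda$ are rational, then $N(\epsilon)\ge c\log(1/\epsilon)$ for small $\epsilon$, and $p(x)\le\exp(-c\log^2x)$.*

*(c) If $N(0+)<\infty$, and the bursty arrivals have finite variance and satisfy (L), then $p(x)\ge x^{-C}$.*

**Corollary 5.2 (Gap theorem).** *Suppose that $\mathcal M$ and $\lambda$ are rational, and that the bursty arrivals have finite variance and satisfy (L). Then*
$$\text{either}\quad x^{-C}\le p(x)\le x^{-c}\qquad\text{or}\quad p(x)\le\exp(-c\log^2x),$$
*according as $N(0+)$ is finite or infinite. By Theorem 3.1(a), $\log^2x$ cannot be replaced by a function of larger order.*

### 5.1. Some intuition

At level $x$, fluctuations perturb the rates by at most a negative power of $x$, and each jump costs a negative power of $x$. This gives (a).

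Trajectories with $n$ jumps turn out to be described by linear programs with $O(n)$ variables. For rational data, such a program cannot distinguish between positive values of $\epsilon$ below $C^{-n}$. This gives (b).

For (c), bounded $N(\epsilon)$ yields a trajectory whose pieces have lengths of order $x,x^2,x^4,\dots$, and which needs only diffusive perturbations on each piece.

### 5.2. Remarks

*One distribution tests all others.* Suppose that queue $m$ has all moments under one finite-variance input satisfying (L). By (c) and (a), it has all moments under every input of Section 2.2 with the same $H$ and $\lambda$, however heavy.

*Unperturbed trajectories do not suffice.* In Section 3, every $0$-JF trajectory keeps $q_3=q_4=0$. Such trajectories cannot distinguish the three cases.

*Lyapunov functions.* Section 6 of [13] conjectures that robust delay stability for all tail exponents can always be certified by a special Lyapunov function. As a by-product, the example with $\rho=3$ refutes this; see the end of Section 9.2.

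## 6. The effect of infinite variance

Consider five queues, with $H=\{1,5\}$, $m=4$, and $\lambda=(1,3,1,1,1)$. Up to zeroing entries, the service vectors are
$$(4,3,1,2,4)+\sigma_+(1,-1,0,0,-1)+\sigma_-(-1,-1,0,0,1)+\sigma_2(-1,1,1,0,0)+\sigma_3(-1,0,2,-2,0),$$
with binary coefficients. The rules for $\sigma_2,\sigma_3$ are as in (3.1). Apart from ties, $\sigma_\pm=1$ exactly when $\pm(Q_1-Q_5)>Q_2$. The vector $(3,4,2,2,4)$ strictly dominates $\lambda$.

**Theorem 6.1.** *Let $A_1$ and $A_5$ have the same distribution, satisfying (L), and put $V(x)=\mathbb E\min\{A_1^2,x^2\}$.*

*(a) We have $N(0+)\le3$. If $A_1$ has finite variance, then $p(x)\ge x^{-C}$.*

*(b) Suppose that $\mathbb P(A_1>y)$ is regularly varying with index $-(1+\gamma)$, where $0<\gamma\le1$, and that $V(x)/\log^2x\to\infty$. Then*
$$p(x)=\exp\big(-\Theta(\sqrt{V(x)})\big).$$

Pareto inputs with $\gamma<1$ give $\exp(-\Theta(x^{(1-\gamma)/2}))$. A density asymptotic to $cy^{-3}\log^2y$ gives $\exp(-\Theta(\log^{3/2}x))$, which lies inside the gap of Corollary 5.2.

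The reason is that fluctuations of $Q_1-Q_5$ push $Q_2$ up. With infinite variance they exceed the fluctuations of $Q_3$, and so protect queue 4.

## 7. Proof of the upper bounds in Theorem 5.1

### 7.1. Outline of the proof

We first bound the distance from $Q(T)$ to the points reachable with $n$ jumps, uniformly in $n$. We then replace JF trajectories by short polygonal chains and study these as linear programs. The lemmas are proved in Appendix A.

### 7.2. The distance from the reachable sets

Let $\epsilon$ be small enough that the $\epsilon$-ball around $\lambda$ lies in $\operatorname{conv}\mathcal M$. Let $W_n$ be the closure of the set of points reached by $\epsilon$-JF trajectories with at most $n$ jumps. Then $W_0=\{0\}$, and a jump maps $W_n$ into $W_{n+1}$. By (F1), a fluid trajectory with rate within $\epsilon$ of $\lambda$ cannot leave $W_n$.

**Lemma 7.1.** *There is $\eta>0$ such that, for all large $x$, for $\epsilon=x^{-\eta}$, and for all $n,T\ge0$,*
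$$\mathbb P\big(d(Q(T),W_n)>x\big)\le x^{-\eta(n+1)}+\exp(-x^\eta).$$

If $n<N(\epsilon)$, then $q_m=0$ on $W_n$, so $Q_m(T)\le d(Q(T),W_n)$. This proves part (a).

### 7.3. Straightening the trajectories

The function $v_\lambda(\cdot)$ takes values in a finite set $\mathcal D$. For $v\in\mathcal D$, define the polyhedral cone
$$K_v=\{q\ge0:\lambda-v\in\overline{\mathcal M}(q)\}=\{q\ge0:(\lambda-v-\mu)^Tq\ge0\ \ \forall\mu\in\mathcal M\}.$$

**Definition 7.2.** A *chain* of length $L$ is a sequence $q^0=0,q^1,\dots,q^L$ in which each move is one of the following:

- a *jump*, $q^i=q^{i-1}+a_ie_j$, with $j\in H$ and $a_i\ge0$;
- a *segment*, $q^i=q^{i-1}+t_iv+w_i$, with $v\in\mathcal D$, $t_i\ge0$, and $q^{i-1},q^i\in K_v$.

Its *type* is the sequence of labels $j$ and $v$. It is an *$\epsilon$-chain* if $\|w_i\|_\infty\le\epsilon t_i$ for every segment. It is *successful* if $q^L_m>0$.

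**Lemma 7.3.** *The following hold for all sufficiently small $\epsilon$.*

*(a) Every $\epsilon$-chain with $n$ jumps is traced by a $\sqrt\ell\,\epsilon$-JF trajectory with at most $n$ jumps.*

*(b) Every point of an $\epsilon$-JF trajectory with $n$ jumps is the endpoint of an $\epsilon$-chain with at most $n$ jumps and length at most $(n+1)(|\mathcal D|+1)$.*

The bound in (b) does not depend on how often the rate changes.

### 7.4. Rational data

**Lemma 7.4.** *If $\mathcal M$ and $\lambda$ are rational, there is $\Lambda>1$ with the following property. If a type of length $L$ admits a successful $\epsilon$-chain for some $0<\epsilon<\Lambda^{-L}$, then it does so for every $\epsilon>0$.*

Suppose that $N(0+)=\infty$, that $\epsilon$ is small, and that $n=N(\epsilon)$ is finite. Lemma 7.3(b) gives a successful $\epsilon$-chain of length $L\le C(n+1)$. If $\epsilon<\Lambda^{-L}$, then Lemmas 7.4 and 7.3(a) give $N(0+)\le n$, a contradiction. Hence $n+1\ge c\log(1/\epsilon)$. Substituting into part (a) proves part (b). ∎

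## 8. Proof of the lower bound in Theorem 5.1

### 8.1. Outline of the proof

We construct a successful chain with diffusive perturbations. We then steer the stochastic system along it, by a change of measure of relative entropy $O(\log x)$. The steering needs feedback, because fluctuations on the long segments can be much larger than $x$. The lemmas are proved in Appendix B.

### 8.2. Two tools

*Restarting.* Lemma 7.1 with $n=0$ gives a constant $B$ such that $\mathbb P(\|Q(t)\|\le B)\ge1/2$ for all $t$. Suppose that, given any history with $\|Q(t)\|\le B$, queue $m$ exceeds $x$ within the next $D$ slots with probability at least $\pi$. Summing over $t$ gives
$$p^-(x)\ge\pi/(2D). \tag{8.1}$$

*Tilting.* Let
$$\varphi_j(y)=\frac{\mathbb 1(y>\lambda_j)-\mathbb P(A_j>\lambda_j)}{\mathbb E[A_j-\lambda_j]^+}.$$
Then $\mathbb E\varphi_j(A_j)=0$ and $\mathbb E A_j\varphi_j(A_j)=1$. Fix $g_0>0$ with $g_0|\varphi_j|\le1/2$ for all $j$. For $|g|\le g_0$, the *$g$-tilt* of $A_j$ has density $1+g\varphi_j$ with respect to the original law. Its mean is $\lambda_j+g$, its second moment is at most $2\mathbb EA_j^2$, and its relative entropy is at most $Cg^2$.

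If $\tilde{\mathbb P}$ has relative entropy $\mathrm{Ent}$ with respect to $\mathbb P$, the standard entropy inequality gives
$$\tilde{\mathbb P}(E)\ge1/2\quad\Longrightarrow\quad\mathbb P(E)\ge\tfrac14e^{-2\,\mathrm{Ent}}. \tag{8.2}$$

### 8.3. A chain on several scales

**Lemma 8.1.** *Suppose that $N(0+)<\infty$. There is a type such that, for every $M\ge2$, some chain of that type has the following properties:*

*(i) all its variables are at most $M^C$ in absolute value, and $q^L_m\ge cM$;*

*(ii) on each segment, either $w_i=0$, or $t_i\ge cM^2$ and $\|w_i\|^2\le Ct_i$.*

**Lemma 8.2.** *Under the assumptions of Theorem 5.1(c), consider this chain for large $M$. There is an integer $T\le M^C$ such that, given any history with $\|Q(t_0)\|\le B$, the event $\|Q(t_0+T)-q^L\|\le C$ has probability at least $M^{-C}$.*

Take $M$ to be a large multiple of $x$. On the event in Lemma 8.2 we have $Q_m(t_0+T)>x$, so (8.1) proves part (c). ∎

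## 9. Proofs of Theorems 3.1 and 6.1

Put $a=3-\rho$, so that $b=(3-a)/(3-3a)$. Constants implicit in $O(\delta)$ do not depend on $\delta$.

### 9.1. The upper bounds in Theorem 3.1

**Reduction to queue 3.** Let $f(x)=\sup_T\mathbb P(2Q_3(T)-Q_1(T)\ge x)$. Let $T-k$ be the last time before $T$ with $\sigma_3=1$ or $Q_4<2$. Then
$$Q_4(T)\le Q_4(T-k)+\sum_{t=T-k}^{T-1}(A_4(t)-1)-k+2 .$$
If $Q_4(T)>x$, either the sum is at least $(x+k)/2-2$, or $Q_4(T-k)\ge(x+k)/2$. In the second case $\sigma_3(T-k)=1$. By (3.1) and a Chernoff bound,
$$p^+(x)\le Ce^{-cx}+\sum_{k\ge1}f(x+k). \tag{9.1}$$
Each claimed upper bound survives this summation, so it suffices to prove it for $f$.

**The last excursion.** Suppose that $2Q_3(T)-Q_1(T)\ge x$. Let $T-\tau$ be the last time before $T$ with $Q_3\le4$. Let $Z_\tau$ be the maximum of $|\sum_{t\in I}(A_j(t)-\lambda_j)|$ over $j\in\{2,3\}$ and intervals $I\subset[T-\tau,T)$. Queue 3 uses all its service during $(T-\tau,T)$, so
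$$Q_3(T)+\sum_{T-\tau<t<T}(\sigma_2(t)+2\sigma_3(t))\le4+Z_\tau. \tag{9.2}$$
Let $z$ be the power of two with $z/2<Z_\tau\le z$. By (9.2), $z\ge x/4$.

We take a union bound over the pairs $(\tau,z)$. For a fixed pair, the maximal Chernoff inequality gives
$$\mathbb P(Z_\tau>z/2)\le C\exp(-c\min\{z^2/\tau,z\}). \tag{9.3}$$
For any constant $C_0$, the pairs with $\tau\le C_0z$ contribute at most $e^{-cx}$. We therefore assume $\tau>C_0z$, with $C_0$ large, and work on $J=[T-\tau/2,T]$.

By (9.2), all but $2z$ slots of the excursion have $\sigma_2=\sigma_3=0$. In those slots $Q_1\ge Q_2+Q_3>4$, and queue 1 is served by at least 4. Every $t\in J$ is preceded by such a slot within $2z+1$ steps, and $Q_1$ falls by at most 5 per step. Also $Q_1(T)\le4z$. Hence, for $s\le t$ in $J$,
$$Q_2(t)\le Q_1(t)+Cz,\qquad Q_2(T)\le Cz, \tag{9.4}$$
$$Q_1(t)\le Q_1(s)+\sum_{s\le r<t}(A_1(r)-4)+Cz. \tag{9.5}$$
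Queue 2 is served by at most $3-3\sigma_1+\sigma_2$, so
$$Q_2(s)+3\sum_{s\le r<t}\sigma_1(r)\le Q_2(t)+a(t-s)+Cz. \tag{9.6}$$

**Part (c).** If $a<0$, then (9.4) and (9.6) give $\tau\le Cz$. No pairs remain once $C_0$ is large.

**Part (b).** If $a=0$, they show that $Q_2\le Cz$ on $J$, and that at most $Cz$ slots of $J$ have $\sigma_1=1$. In the other slots $Q_1\le3Q_2$. Since $Q_1$ falls at a bounded rate and $Q_1(T)\le4z$, we get $Q_1\le C_1z$ throughout $J$.

The last $n=\lfloor\tau/2\rfloor$ arrivals to queue 1 are therefore all at most $C_1z$. By (9.5), their sum is at least $2n$. For $\theta=\gamma_0\log z/(2C_1z)$,
$$\mathbb E\big[e^{\theta A_1};A_1\le C_1z\big]\le1+\theta+C\theta^2z^{\gamma_0/2}z^{1-\gamma_0}\le e^{3\theta/2}.$$
So this event has probability at most $e^{-\theta n/2}$. It is independent of $Z_\tau$, and
$$\sum_{\tau>C_0z}\exp\Big(-\frac{cz^2}{\tau}-\frac{c\tau\log z}{z}\Big)\le Cz\exp(-c\sqrt{z\log z}).$$
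Summing over $z\ge x/4$ proves the bound.

**Part (a).** Let $0<a<1$, and fix a small $\delta=1/(2k)$ with $k$ an integer. By (9.3), the pairs with $z\ge\tau^{1/2+\delta}$ contribute at most $\exp(-x^\delta)$. For the remaining pairs, $\log\tau\ge(2-O(\delta))\log x$.

Put $R_i=\lceil\tau^{1/2+i\delta}\rceil$ and $J_i=[T-R_{i+1},T-R_i)$, for $1\le i\le k-2$. Fix $i$ and write $R=R_i\ge z$. The block $J_i\subset J$ has length at most $CR^{1+2\delta}$. Call an arrival to queue 1 in $J_i$ a *burst* if it exceeds $R^{1-\delta}$.

If bursts are replaced by zero, the arrivals to queue 1 in $J_i$ have means at most 1 and total variance at most $CR^{2+2\delta-\gamma_0}\le R^{2-\delta}$. By Bernstein's inequality, outside an event of probability $\exp(-\tau^{\delta/3})$, every burst-free interval $[s,t)$ in every block satisfies $\sum_{s\le r<t}(A_1(r)-1)\le R$.

Consider such an interval. Let $u$ be its first slot with $\sigma_1=0$, or $u=t$ if there is none. By (9.6),
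$$Q_2(s)+(3-a)(u-s)\le Q_2(u)+CR,\qquad Q_2(u)\le Q_2(t)+a(t-u)+CR.$$
If $u<t$, then $Q_1(u)\le3Q_2(u)$, and (9.4)–(9.5) give
$$Q_2(t)\le3Q_2(u)-3(t-u)+CR\le3Q_2(t)-3(1-a)(t-u)+CR.$$
In either case $t-u\le2Q_2(t)/(3-3a)+CR$. Consequently,
$$Q_2(s)\le bQ_2(t)+CR,\qquad t-s\le C(Q_2(t)+R). \tag{9.7}$$

By (9.4) and (9.6), $Q_2(T-R)\le CR$. Going backward across a burst increases $Q_2$ by at most 4. If $J_i$ contains $n_i$ bursts, iterating (9.7) backward gives $|J_i|\le Cb^{n_i}R$. Thus
$$n_i\ge\frac{\delta\log\tau}{\log b}-C\qquad\text{for every } i. \tag{9.8}$$
The expected number of bursts in $J_i$ is at most $R_i^{-\gamma+O(\delta)}$. The probability of at least $n$ bursts is at most the $n$th power of this expectation. The blocks are independent, and $\delta\sum_i(1/2+i\delta)=3/8+O(\delta)$. So (9.8) has probability at most
$$\exp\Big(-\Big(\frac{3\gamma}{8\log b}-O(\delta)\Big)\log^2\tau\Big).$$
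Summing over the remaining pairs and letting $\delta\downarrow0$ proves the bound.

### 9.2. The lower bounds in Theorem 3.1

Let $0\le a<1$. All $\sigma_i$ vanish in the region
$$G=\{q:\ q_2+q_3<q_1<3q_2,\ \ 2q_3<q_1\}.$$

**The target.** The fluid trajectory from $(h,4,5,0)$, where $10\le h\le12$, has velocity $(-3,-a,0,0)$ until $q_1=10$. At that point $q_2+q_3<q_1<3q_2$. It then moves along $2q_3=q_1+2q_4$, using $\sigma_3=1$ a fraction $5/9$ of the time. Its velocity is $(-22/9,-a,-10/9,1/9)$, so $q_4$ becomes positive.

By scaling and (F3), there is $\delta_0>0$ with the following property. From any state within $\delta_0x$ of a point $x(h,4,5,0)$, queue 4 exceeds $\delta_0x$ within $x$ slots with probability at least $1/2$. Replacing $x$ by $x/\delta_0$ does not affect the claims. By (8.1), it suffices to reach this target from $\|Q\|\le B$, in polynomial time and with the claimed probability.

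Fix $\eta\in(0,1/20)$, and then a sufficiently small $\delta>0$.

**The first jump.** Let $Y=x^2/\log x$ if $a>0$, and $Y=4x$ if $a=0$. The fluid trajectory from $(s,0,0,0)$ has velocity $(-4,\rho,0,0)$ until $q_1=3q_2$, and then velocity $(-3,-a,0,0)$. For a suitable $s$, it passes through $(2.8,1,0,0)$.

By regular variation and (F3), one large arrival brings $Q$ within $\delta Y$ of $Y(2.8,1,0,0)$ with probability at least $x^{-C}$. We may also require $Q_3\le\delta x$, since queue 3 is always offered at least its mean input and only $o(x^2)$ slots have elapsed. Reset the clock to zero, and set
$$n=\begin{cases}\lfloor(Q_2(0)-4x)/a\rfloor,&a>0,\\ \lfloor x^{3/2}/\sqrt{\log x}\rfloor,&a=0,\end{cases}\qquad y(t)=4x+a(n-t).$$
Let $\hat Q$ evolve from $Q(0)$ with constant service $(4,3,1,2)$. Its coordinates are independent, and it agrees with $Q$ until it leaves $G$.

**The light queues.** We require, for all $t\le n$,
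$$|\hat Q_2(t)-y(t)|\le5\delta x,\qquad|\hat Q_3(t)-5xt/n|\le5\delta x,\qquad\hat Q_4(n)\le\delta x. \tag{9.9}$$
Apply the $(5x/n)$-tilt to the arrivals of queue 3. Since $x\ll n\ll x^2$, Kolmogorov's inequality and the negative drift of queue 4 show that (9.9) then has probability tending to one. By (8.2), its original probability is at least $\exp(-Cx^2/n)$.

**The bursty queue.** Divide time into rounds. A round starting at $t$, with $y=y(t)$, lasts $\lfloor Dy\rfloor$ slots. If $y\ge x\log x$ it is *long*, with $D=(2-2\eta)/(3-(1+\eta)a)$. Otherwise it is *short*, with $D=1/20$.

Put $\beta=(3-\eta)y-\hat Q_1(t)$. The round *succeeds* if one of its first $\lfloor\delta y\rfloor$ arrivals to queue 1 lies in $[\beta,\beta+\delta y]$, and the centered partial sums of the other arrivals to that queue stay within $\delta y$.

In a successful round, $\hat Q_1$ changes by $O(\delta y)$ before the large arrival. Afterward,
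$$\hat Q_1(t+s)=(3-\eta)y-3s+O(\delta y).$$
Up to $O(\delta)$, the ratio $\hat Q_1(\cdot)/y(\cdot)$ thus decreases from $3-\eta$ to $1+\eta$ in a long round, and to a constant in $(2.8,3-\eta)$ in a short round. Inductively, $cy\le\beta\le3y$, with $c$ independent of $\delta$.

Different positions of the large arrival give disjoint events. By regular variation and the law of large numbers, a round succeeds with conditional probability at least $c_\delta\,y\,\mathbb P(A_1>y)\ge y^{-\gamma-\eta}$.

Suppose that (9.9) holds and all rounds starting before $n$ succeed. The ratio stays in $[1+\eta/2,3-\eta/2]$. When $y(t)>x\sqrt{\log x}$, we have $\hat Q_3(t)=o(y(t))$. At other times the ratio is at least $2.7$, and $\hat Q_3(t)\le1.3\,y(t)$. So $\hat Q$ stays in $G$ through time $n$, and $Q(n)$ lies in the target.

**The total cost.** If $a=0$, there are $O(n/x)$ rounds. The probability is at least $\exp(-Cx^2/n-C(n/x)\log x)$, which proves (b).

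If $a>0$, each long round divides $y$ by $b_\eta+o(1)$, where $b_\eta=1/(1-aD)$ tends to $b$ as $\eta\downarrow0$. These rounds take $\log y$ from $(2+o(1))\log x$ to $(1+o(1))\log x$. There are only $O(\log\log x)$ short rounds. Hence
$$\sum_{\text{rounds}}\log y=\frac{3+o(1)}{2\log b_\eta}\log^2x .$$
Since $x^2/n=O(\log x)$, letting $\eta\downarrow0$ proves (a). ∎

**The Lyapunov conjecture.** Let $\rho=3$. Theorems 3.1(b) and 5.1(c), applied to a finite-variance Pareto input, show that $N(0+)=\infty$. Yet $N(\epsilon)$ is finite for every $\epsilon>0$. Indeed, one jump leads to $(11.2,4,0,0)$. Raise $\lambda_3$ by $\epsilon$ for time $5/\epsilon$, and add a jump of size $0.6$ whenever $q_1=11.2$. This reaches the target. By the theorem in [13, Section 6], no special $\epsilon$-Lyapunov function exists.

### 9.3. Proof of Theorem 6.1

**Part (a).** Jump to $(M,0,0,0,M+12x)$, where $M=3n+15x$. The fluid trajectory has velocity $(-2,1,0,0,-4)$ for time $4x$. A third jump, of size $4x$ at queue 1, leads to
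$$(3n+11x,\ 4x,\ 0,\ 0,\ 3n+11x). \tag{9.10}$$
Raising $\lambda_3$ by $5x/n$ for time $n$ leads to $x(11,4,5,0,11)$, with all $\sigma$'s equal to zero. From there $q_4$ becomes positive as in Section 9.2. Since $n/x$ is arbitrary, $N(0+)\le3$. Theorem 5.1(c) gives the rest.

**Part (b), lower bound.** Take $n=\lfloor x^2/\sqrt{V(x)}\rfloor$, so that $x\ll n\ll x^2$. By (L) and (F3), the system gets within $\delta x$ of (9.10) with probability at least $x^{-C}$. Require (9.9) with $a=0$. Require also that the centered partial sums of $A_1$ and of $A_5$ stay within $\delta x$ for $n$ slots.

The distribution of $A_1$ is in the domain of attraction of a stable law of index $1+\gamma\in(1,2]$. For such a distribution, Mogul'skii's theorem [12] says that the centered walk stays within $y$ for $n$ steps with probability $\exp(-\Theta(nV(y)/y^2))$, as $y$ and $nV(y)/y^2$ tend to infinity. The requirements therefore hold with probability at least
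$$\exp(-Cx^2/n-CnV(x)/x^2)\ge\exp(-C\sqrt{V(x)}).$$
They keep all $\sigma$'s equal to zero and bring $Q$ within $O(\delta x)$ of $x(11,4,5,0,11)$. We conclude by (F3) and (8.1), as before.

**Part (b), upper bound.** Relations (9.1)–(9.4) remain valid. So does (9.6), with $a=0$ and with $\sigma_++\sigma_-$ in place of $3\sigma_1$. Thus $Q_2\le Cz$ on $J$, and all but $Cz$ slots of $J$ have every $\sigma$ equal to zero. Call these slots *regular*.

In a regular slot, $|Q_1-Q_5|\le Q_2$ and $Q_1\ge Q_2+Q_3$. So both bursty queues exceed 4, and both are served by exactly 4. Between any two regular slots, it follows that
$$\Big|\sum_r(A_1(r)-A_5(r))\Big|\le C_1z. \tag{9.11}$$

Esseen's inequality [5] says that a sum of $k$ independent copies of $X$ lies in a given interval of length $u$ with probability at most
$$Cu\,\big(k\,\mathbb E\min\{(X-X')^2,u^2\}\big)^{-1/2},$$
where $X'$ is an independent copy. For $X=A_1$, the expectation is at least $cV(u)-C$, as one sees by restricting to $X'\le2$. Conditioning on the arrivals to queue 5, we see that (9.11) has probability at most $1/2$ on a block of $k=\lceil C_2z^2/V(z)\rceil$ slots, if $C_2$ is large.

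Since $V(z)=o(z)$, this $k$ exceeds the number of irregular slots. Some residue class modulo $k$ therefore contains only regular slots of $J$, and (9.11) holds on each block that it delimits. This event has probability at most $Cke^{-c\tau/k}$ and is independent of $Z_\tau$. By (9.3), the contribution of a given $z$ is at most
$$\sum_{\tau>C_0z}Ck\exp(-cz^2/\tau-c\tau/k)\le Cz^4\exp(-c\sqrt{V(z)}).$$
Finally, $V$ is nondecreasing, $V(x/4)\ge V(x)/16$, and $\sqrt{V(z)}/\log z\to\infty$. The sums over $z$ and in (9.1) are thus at most $\exp(-c\sqrt{V(x)})$. ∎

## 10. Discussion

### 10.1. Summary

The rate perturbation of [13] also carries information about a single, fully specified system. With finite variance and (L), boundedness of $N(\epsilon)$ is equivalent to a polynomial tail. For rational data, unboundedness forces logarithmic growth, and so the lognormal tail is the heaviest one beyond the power laws.

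### 10.2. Open problems

(a) Is rationality needed in Corollary 5.2? We use it only in Lemma 7.4.

(b) What is the polynomial exponent at a critical rate? Our proof gives only bounds.

(c) Under infinite variance, which condition characterizes polynomial tails? Finiteness of $N(0+)$ is necessary by Theorem 5.1(a), but is not sufficient by Theorem 6.1.

## Appendix A. Proofs of the lemmas for the upper bounds

### A.1. Proof of Lemma 7.1

**One step.** Let $\mu$ be a Max-Weight choice at $Q$, and let $s=\min\{\mu,Q\}$ be the service actually used. For $w\ge0$ and $\nu\in\overline{\mathcal M}(w)$,
$$Q^T(s-\nu)\ge Q^T(s-\mu)\ge-\|\mu\|^2,\qquad w^T(\nu-s)\ge w^T(\nu-\mu)\ge0 .$$
Adding these gives
$$(Q-w)^T(s-\nu)\ge-C. \tag{A.1}$$

Suppose that $X=d(Q,W_k)>0$. Let $w$ be a nearest point of $W_k$, and put $e=(Q-w)/X$. The fluid trajectory from $w$ with rate $\lambda+\epsilon e$ stays in $W_k$. Hence $e^T(\lambda+\epsilon e-\nu)\le0$ for some $\nu\in\overline{\mathcal M}(w)$. By (A.1), $e^T(\lambda-s)\le-\epsilon+C/X$. Since $\|Xe+u\|\le X+e^Tu+\|u\|^2/(2X)$, every $A\ge0$ satisfies
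$$d(Q-s+A,W_k)\le X-\epsilon+e^T(A-\lambda)+C_1(1+\|A\|^2)/X. \tag{A.2}$$
The constant $C_1$ does not depend on $k$ or $\epsilon$.

**Truncation.** Put
$$\eta=\gamma_0/16,\qquad r_t=x+T-t,\qquad\theta_t=r_t^{1-4\eta},\qquad h_t=r_t^{1-2\eta}.$$
For $t<T$, call $A_j(t)$ *large* if it exceeds $\theta_t$. Let $A^*(t)$ be $A(t)$ with its large entries replaced by zero.

Since $(1-4\eta)(1+\gamma_0)\ge1+8\eta$, the expected number of large arrivals at bursty queues is at most $Cx^{-8\eta}\le x^{-\eta}$. By independence, there are more than $n$ with probability at most $x^{-\eta(n+1)}$. A large arrival at some light queue has probability at most $\frac12\exp(-x^\eta)$.

Let $k(t)$ count the large arrivals at bursty queues before $t$, and put $X(t)=d(Q(t),W_{k(t)})$. It remains to bound the probability that $X(T)>x$ and no light queue has a large arrival.

**Drift.** Let $e(t)$ be a measurable choice of the unit vector above, with $e(t)=0$ if $X(t)=0$. Define
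$$\xi_t=e(t)^T(A^*(t)-\lambda)+C_1(1+\|A^*(t)\|^2)/h_t .$$
We have $|\xi_t|\le C(1+\|A^*(t)\|)\le C\theta_t$. Writing $\mathbb E_t$ for expectation given the past,
$$\mathbb E_t\xi_t^2\le C\theta_t,\qquad\mathbb E_t\xi_t\le C\theta_t^{-\gamma_0}+C\theta_t/h_t\le Cx^{-2\eta}\le\epsilon/4 .$$

Suppose that no light queue has a large arrival. A jump maps $W_k$ into $W_{k+1}$, so (A.2) gives $X(t+1)\le X(t)-\epsilon+\xi_t$ whenever $X(t)>h_t$. At all times, $X(t+1)\le X(t)+C\theta_t$.

If $X(T)>x$, let $t_0<T$ be the last time with $X(t_0)\le h_{t_0}$, and put $r=r_{t_0}$. Then $X(t_0+1)\le\epsilon r/4$, and so
$$\sum_{t_0<t<T}(\xi_t-\mathbb E_t\xi_t)\ge x+\tfrac34\epsilon(T-t_0-1)-\tfrac14\epsilon r\ge\tfrac12\epsilon r.$$
By Freedman's inequality [7], a martingale with increments bounded by $\theta$ and total conditional variance at most $v$ reaches $u$ with probability at most $\exp(-u^2/(2v+2\theta u))$. For fixed $t_0$, the last display thus has probability at most
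$$\exp(-c\epsilon^2r^{4\eta})\le\exp(-cr^{2\eta}).$$
The sum over $t_0$ is at most $\frac12\exp(-x^\eta)$. ∎

### A.2. Proof of Lemma 7.3

(a) A segment lies in the convex set $K_v$, on which $\lambda-v\in\overline{\mathcal M}(q)$. If $t_i>0$, it is therefore a fluid trajectory with rate $\lambda+w_i/t_i$. If $t_i=0$, it is a point.

(b) Let $2\epsilon$ be less than the distance between any two distinct elements of $\mathcal D$. Consider a jump-free interval of an $\epsilon$-JF trajectory, and write $v(t)=v_\lambda(q(t))$.

Just to the right of any $t$, the rate is constant. By (F1), $\dot q$ is right-continuous and takes finitely many values there, so it is constant on a right neighborhood of $t$. By (F2), $\|v(s)-v(t)\|\le2\epsilon$ on that neighborhood. Hence $v(s)=v(t)$.

For $s$ just to the left of $t$, continuity gives $\overline{\mathcal M}(q(s))\subset\overline{\mathcal M}(q(t))$. The minimum-norm element is unique, so either $v(s)=v(t)$ or $\|v(s)\|>\|v(t)\|$.

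These two local properties show that $\|v(\cdot)\|$ is nonincreasing, and that $v(\cdot)$ is constant on each interval where its norm is constant. There are at most $|\mathcal D|$ such intervals. On each of them $q$ lies in the closed cone $K_v$, and $\|\dot q-v\|\le\epsilon$ by (F2). Its endpoints thus form a segment of an $\epsilon$-chain. There are at most $n+1$ jump-free intervals. ∎

### A.3. Proof of Lemma 7.4

Each $v\in\mathcal D$ is the projection of the origin onto a rational polytope, and hence is rational. After scaling, success means $q^L_m\ge1$. The successful $\epsilon$-chains of a given type are then the solutions of a linear system $F(\epsilon)z\ge h$ in at most $(2\ell+1)L$ variables.

Clear denominators. The entries of $[F(\epsilon)\ \ h]$ become integer polynomials in $\epsilon$. In each row, the absolute values of all their coefficients sum to at most a constant $\Lambda_0\ge2$, independent of $L$. Every minor is therefore an integer polynomial whose coefficients have absolute sum at most $\Lambda^L$, where $\Lambda=\Lambda_0^{2\ell+2}$.

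On $(0,\Lambda^{-L})$, the lowest nonzero term of such a polynomial dominates the others. So every minor has constant sign on this interval, possibly zero.

A feasible linear system has a basic solution, obtained by solving a nonsingular square subsystem with equality and setting the other variables to zero. By Cramer's rule, each slack of this solution is, up to a fixed sign, a ratio of two minors. The same subsystem thus gives a solution throughout the interval. Feasibility for larger $\epsilon$ follows by monotonicity. ∎

## Appendix B. Proofs of the lemmas for the lower bound

### B.1. Proof of Lemma 8.1

The argument is a form of facial reduction [2]; a similar hierarchy of scales appears in [16].

By Lemma 7.3(b), finitely many types suffice. So one type admits successful $\epsilon$-chains for arbitrarily small $\epsilon$. All chains of this type, with no restriction on the $w_i$, form a polyhedral cone $P$. Starting with $I_0=\emptyset$, define
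$$P_k=\{z\in P:\ w_i=0\text{ for }i\notin I_k\},\qquad I_{k+1}=\{i:\ t_i>0\text{ for some }z\in P_k\},$$
where $i$ ranges over the segments. The sets $I_k$ increase, so $I_{r+1}=I_r$ for some $r\le L$.

We claim that $P_r$ contains a successful chain. Otherwise, the linear function $q^L_m+\sum_{i\notin I_r}t_i$ vanishes on $P_r$. Hoffman's bound [8] says that the distance to a nonempty polyhedron is at most a constant times the violation of its constraints. Every $\epsilon$-chain in $P$ therefore satisfies
$$q^L_m+\sum_{i\notin I_r}t_i\le C\sum_{i\notin I_r}\|w_i\|_\infty\le C\epsilon\sum_{i\notin I_r}t_i .$$
For small $\epsilon$ this forces $q_m^L=0$, a contradiction.

By adding elements of $P_k$, choose $z^k\in P_k$ with $t_i>0$ for all $i\in I_{k+1}$, and with $z^r$ successful. Put
$$z=\sum_{k=0}^rM^{2^{r-k}}z^k\in P.$$
Property (i) is immediate. If $i\notin I_r$, then $w_i=0$. If $i\in I_{k+1}\setminus I_k$ with $k<r$, then $t_i\ge cM^{2^{r-k}}$. Only $z^{k+1},\dots,z^r$ contribute to $w_i$, so $\|w_i\|\le CM^{2^{r-k-1}}$. This proves (ii). ∎

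### B.2. Proof of Lemma 8.2

**A reference path.** Shift time so that $t_0=0$. Replace each segment by $\lfloor t_i\rfloor$ *ordinary* unit-time steps along it, followed by one *special* step to its endpoint. Replace each jump by one special step. This gives a path $y(0)=0,\dots,y(T)=q^L$, with $T\le M^C$ and $L$ special steps.

At an ordinary step,
$$y(t+1)-y(t)=\lambda+u(t)-\nu(t),\qquad\nu(t)\in\overline{\mathcal M}(y(t)),$$
where $u(t)=w_i/t_i$. By Lemma 8.1(ii), $\|u(t)\|\le C/M$ and $\sum_t\|u(t)\|^2\le C$.

A special step either has bounded length or is a jump of size at most $M^C$. By (L), for a suitable constant $C_1$, the event
$$E_t=\{\|A(t)-(y(t+1)-y(t))\|\le C_1\}$$
has probability at least $M^{-C}$ at every special step.

**The change of measure.** Let $Y(t)=Q(t)-y(t)$ and $r_t=T-t+R$, where the constant $R\ge2$ is chosen below. Let $\tau$ be the first time with $\|Y(t)\|>g_0r_t/2$.

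Define $\tilde{\mathbb P}$ as follows. At an ordinary step $t<\tau$, tilt the arrivals coordinatewise by
$$g(t)=u(t)-Y(t)/r_t,$$
which has norm at most $g_0$ for large $M$. At a special step $t<\tau$, condition the arrivals on $E_t$. From time $\tau$ on, use the original law.

**The tracking error.** At an ordinary step before $\tau$, with $s(t)$ the service actually used,
$$Y(t+1)=Y(t)+(A(t)-\lambda-u(t))+(\nu(t)-s(t)).$$
By (A.1) and finite variance,
$$\tilde{\mathbb E}_t\|Y(t+1)\|^2\le(1-2/r_t)\|Y(t)\|^2+C.$$
At a special step before $\tau$, we have $\|Y(t+1)\|\le\|Y(t)\|+C$.

Let $k(t)$ count the special steps before $t$, and put $Z_t=8^{-k(t)}\|Y(t)\|^2/r_t^2$. Since $(1-2/r)/(r-1)^2\le1/r^2$, both cases give $\tilde{\mathbb E}_tZ_{t+1}\le Z_t+C/r_t^2$ for $t<\tau$. Using $\|Y(0)\|\le B$, we obtain
$$\tilde{\mathbb E}Z_{t\wedge\tau}\le C/r_t,\qquad t\le T, \tag{B.1}$$
with $C$ independent of $R$ and $M$. Markov's inequality gives $\tilde{\mathbb P}(\tau\le T)\le C/R$. Fix $R$ so that this is at most $1/2$. On $\{\tau>T\}$, we have $\|Y(T)\|\le g_0R/2$.

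**The entropy.** By the chain rule and (B.1),
$$\mathrm{Ent}\le C\sum_t\|u(t)\|^2+C\sum_{t<T}\frac1{r_t}+CL\log M\le C\log M .$$
Inequality (8.2) completes the proof. ∎
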